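# On strong stationarity in the KKT reformulation of the bilevel optimization problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel optimization problem; KKT reformulation; S-stationarity; Nonunique multipliers; Sard's theorem

**Abstract.** For the optimistic bilevel problem with a convex lower level, Dempe and Zemkoho derived M-stationarity from constraint qualifications (CQs) on the lower level KKT system. We show that, for almost every linear perturbation of the lower level objective, these CQs can be discarded and the conclusion strengthened to S-stationarity at a suitably chosen lower level multiplier. The constraints are not perturbed, and their gradients may be linearly dependent. We require a local error bound for the constraints, the existence of a lower level multiplier, and data that are semialgebraic or of class $C^{n+2}$, where $n$ is the number of upper level variables. The last requirement may be exchanged for partial calmness. For the unperturbed problem, under the same error bound and either partial calmness or a weakened basic CQ, we give a second order criterion for the S-type sign conditions at a given index. Examples show that the multiplier cannot be prescribed and that, in general, the order of smoothness has to grow linearly with $n$.

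## 1. Introduction

The subject of this paper is the optimistic bilevel optimization problem

$$\text{minimize } F(x,y)\ \text{ subject to }\ x\in X:=\{x\in\mathbb R^n\mid G(x)\le 0\},\quad y\in S(x), \tag{1.1}$$

in which $S(x)\subseteq\mathbb R^m$ is the solution set of the lower level problem

$$\text{minimize } f(x,y)\ \text{ subject to }\ g(x,y)\le 0. \tag{1.2}$$

The standing assumptions are those of Dempe and Zemkoho [1]. The functions $F$ and $G=(G_1,\dots,G_k)$ are of class $C^1$, the functions $f$ and $g=(g_1,\dots,g_p)$ are of class $C^2$, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for $x\in X$. With $z=(x,y)$, put

$$c(z):=(G(x),g(z)),\qquad \Omega:=\{z\mid c(z)\le0\},$$

$$\mathcal L(z,u):=\nabla_yf(z)+\nabla_yg(z)^\top u,\qquad \mathcal C:=\{(z,u)\mid z\in\Omega,\ u\ge0,\ u^\top g(z)=0\}.$$

The classical KKT reformulation of (1.1) reads

$$\text{minimize } F(z)\ \text{ subject to }\ (z,u)\in\mathcal C,\quad \mathcal L(z,u)=0. \tag{1.3}$$

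By convexity, $z$ is feasible for (1.1) whenever $(z,u)$ is feasible for (1.3). See [2] for the relation between the solutions of the two problems. For a given point $\bar z=(\bar x,\bar y)$, the set of lower level multipliers is

$$\Lambda:=\{u\mid (\bar z,u)\in\mathcal C,\ \mathcal L(\bar z,u)=0\}.$$

An index $i$ is *biactive* for $\bar u\in\Lambda$ if $\bar u_i=g_i(\bar z)=0$.

**Definition 1.1.** The point $\bar z$ is *M-stationary at* $\bar u\in\Lambda$ if some $(\alpha,\beta,\gamma)\in\mathbb R^{k+p+m}$ satisfies

$$\nabla F(\bar z)+\nabla G(\bar x)^\top\alpha+\nabla g(\bar z)^\top\beta+\nabla\mathcal L(\bar z,\bar u)^\top\gamma=0, \tag{1.4}$$

$$\alpha\ge0,\quad \alpha^\top G(\bar x)=0,\quad \beta_i=0\ \text{ if } g_i(\bar z)<0,\quad \nabla_yg_i(\bar z)\gamma=0\ \text{ if }\bar u_i>0, \tag{1.5}$$

$$(\beta_i>0\wedge\nabla_yg_i(\bar z)\gamma>0)\ \vee\ \beta_i\nabla_yg_i(\bar z)\gamma=0\quad\text{for all biactive } i. \tag{1.6}$$

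Here $\nabla$ always denotes differentiation in $z$. The point is *S-stationary at* $\bar u$ if (1.6) can be replaced by

$$\beta_i\ge0\ \wedge\ \nabla_yg_i(\bar z)\gamma\ge0\quad\text{for all biactive } i. \tag{1.7}$$

The *basic CQ* holds at $\bar u$ if the system (1.4)–(1.6), with $\nabla F(\bar z)$ deleted, has only the zero solution. Our starting point is the following result.

**Theorem 1.2** ([1, Corollary 4.5 and Theorem 5.4]). *Let $\bar z$ be a local optimal solution of (1.1) at which the lower level problem satisfies the MFCQ.*

1. *If the basic CQ holds at every $\bar u\in\Lambda$, then $\bar z$ is M-stationary at every $\bar u\in\Lambda$.*
2. *Suppose that the MFCQ holds for $X$ at $\bar x$, that the problem is $\rho$-partially calm at $\bar z$, and that the perturbation mapping of the lower level complementarity system is calm at every $\bar u\in\Lambda$. Then $\bar z$ is M-stationary at some $\bar u\in\Lambda$.*

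In the first part we let $(\alpha,\beta,\gamma)$ depend on $\bar u$, which is what the proof in [1] provides. The $\rho$-partial calmness is recalled in Remark 2.2.

We shall work with the error bound

$$d(z,\Omega)\le\ell\,\|c(z)_+\|\quad\text{for some $\ell>0$ and all $z$ near }\bar z. \tag{1.8}$$

It involves neither the objectives nor the multipliers. It holds if $c$ is affine, or if the joint system $c\le0$ satisfies the MFCQ. We call the problem *partially calm* at $\bar z$ if, for some $\kappa>0$,

$$F(z)+\kappa\|\mathcal L(z,u)\|\ge F(\bar z)\quad\text{for all $(z,u)\in\mathcal C$ with $z$ near }\bar z. \tag{1.9}$$

With $u^0\in\Lambda$ we associate the polyhedron

$$\Lambda[u^0]:=\{u\in\Lambda\mid \nabla g(\bar z)^\top(u^0-u)=\nabla G(\bar x)^\top a\ \text{ for some } a\ge0 \text{ with } a^\top G(\bar x)=0\}.$$

Finally, for a *tilt* $e\in\mathbb R^m$, let $(\mathrm P_e)$ be problem (1.1) with $f(x,y)-\langle e,y\rangle$ in place of $f$. In statements about $(\mathrm P_e)$, all the notions above refer to this objective.

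**Theorem 1.3.** *There is a set $E\subseteq\mathbb R^m$ of Lebesgue measure zero with the following property. Let $e\notin E$, and let $\bar z$ be any local optimal solution of $(\mathrm P_e)$ at which $\Lambda\neq\emptyset$ and (1.8) holds. Suppose that one of these conditions is satisfied:*

- *(a) $f$, $g$ and $G$ are of class $C^{n+2}$;*
- *(b) $f$, $g$ and $G$ are semialgebraic;*
- *(c) $(\mathrm P_e)$ is partially calm at $\bar z$.*

*Then there is one vector $\gamma$ such that, for every $u^0\in\Lambda$, the point $\bar z$ is S-stationary with this $\gamma$ at some $\bar u\in\Lambda[u^0]$. One can take $\bar u=u^0$ if $g$ is affine or if the basic CQ holds at $u^0$.*

*In cases (a) and (b), the set $E$ can be chosen independently of $F$, and no other $\gamma$ occurs in a solution of (1.4)–(1.5) at any multiplier.*

For smooth data and almost every tilt, this removes the basic CQ and both calmness assumptions from Theorem 1.2, and it replaces M- by S-stationarity. Case (c) gives the same replacement, for almost every tilt, under the hypotheses of Theorem 1.2 as they stand. Theorem 1.3 makes no assertion about a prescribed tilt. For that situation we prove Theorem 4.2, which contains both parts of Theorem 1.2 and identifies indices at which (1.7) holds.

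Let us place these results in the literature. M-stationarity at a given multiplier holds under a Guignard CQ tailored to complementarity constraints [3]. When $\Lambda$ is not a singleton, CQs for (1.3) may fail at every multiplier [4,5]. For lower level constraints independent of $x$, Gfrerer and Ye [6] therefore derived conditions of a different form, under a 2-nondegeneracy assumption and a CQ on the generalized equation.

S-stationarity is obtained in [1, Sections 4.2 and 5] from the standard Guignard CQ, from exact penalization of the complementarity combined with a further CQ, or from the Partial MPEC LICQ of [7]. The closest result that allows dependent gradients is due to Gfrerer and Outrata [8]. For lower level constraints independent of $x$, they estimate the Fréchet normal cone to the graph of the normal cone mapping and deduce strong stationarity from a surjectivity condition. The orthogonality relations between differences of Hessians in (4.1) below originate there. Our criterion allows $g$ to depend on $x$ and applies index by index. Above all, we prove that it holds for almost every tilt in cases (a) and (b).

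Scholtes and Stöhr [9] and Allende and Still [10] proved that the MPEC LICQ is generic. They perturb the constraints as well, and this cannot be avoided, since no tilt removes a linear dependence among constraint gradients. The recent paper [11] also perturbs the constraints. It obtains regularity at almost every $x$, which need not include the solutions. For single level semialgebraic problems, perturbations of the objective alone are treated in [12].

Several ideas in the proofs have precedents. Brouwer's theorem is a classical tool for multiplier rules [13], and Harder [14] used an equivalent theorem to sharpen M-stationarity. Combining multipliers that belong to different branches of the complementarity system is the idea behind [15]. Adjoining Jacobian minors to a system of equations comes from singularity theory [16]. Reading off multipliers from a value function is standard; see [17, Chapter 6].

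Section 2 collects the tools. Section 3 proves a multiplier rule with a prescribed sign pattern. Section 4 applies it to a fixed problem, and Section 5 proves Theorem 1.3 and examines its assumptions.

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\Pi_D$ is the projection onto a closed convex set $D$. For a vector $w$, we write $w_+$ for its positive part and $\operatorname{supp}w$ for its support. For a matrix $B$, we write $B_i$ for a row and $B_I$ for the submatrix with rows in $I$. Gradients of constraints are rows of the corresponding Jacobians.

## 2. Basic tools and background material

Constraints that are inactive at $\bar z$ stay inactive nearby. Whenever a point $\bar z$ is fixed, we give them zero multipliers and drop them from the notation, so that $c(\bar z)=0$. Derivatives without an argument are taken at $\bar z$, and we put

$$A:=\nabla c,\qquad B:=\nabla_yg,\qquad H(u):=\nabla\big(\nabla_yg(\cdot)^\top u\big)(\bar z),\qquad L(u):=\nabla\mathcal L(\bar z,u).$$

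The $m\times(n+m)$ matrix $H(u)$ is linear in $u$, and $L(u)-L(u')=H(u-u')$. For $u\ge0$, convexity gives $\langle b,H(u)(0,b)\rangle\ge0$ for all $b\in\mathbb R^m$.

We use (1.8) through the following familiar consequence.

**Lemma 2.1.** *Under (1.8), $\|\nabla c(z)^\top c(z)_+\|\ge\|c(z)_+\|/(2\ell)$ for all $z$ near $\bar z$.*

**Proof.** Let $w:=c(z)_+\ne0$, and let $z'$ be a point of $\Omega$ nearest to $z$. Then $\|z'-z\|\le\ell\|w\|$. Since $c$ is of class $C^1$, for $z$ near $\bar z$ we have $\|c(z')-c(z)-\nabla c(z)(z'-z)\|\le\|w\|/2$. Hence

$$0\ge\langle w,c(z')\rangle\ge\tfrac12\|w\|^2-\ell\|w\|\,\|\nabla c(z)^\top w\|.\qquad\square$$

**Remark 2.2.** Each set of hypotheses in Theorem 1.2 implies $\Lambda\ne\emptyset$, (1.8) and (1.9). The first of these follows from the lower level MFCQ.

Consider part 1. Setting $\gamma=0$ in the basic CQ at $u^0$ shows that $\nabla G^\top\alpha+\nabla g^\top\beta=0$ and $\alpha\ge0$ force $(\alpha,\beta)=0$. This gives the joint MFCQ, and also $\Lambda[u^0]=\{u^0\}$.

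If (1.9) failed, there would be $(z_j,u_j)\in\mathcal C$ with $z_j\to\bar z$ and $F(z_j)+j\|\mathcal L(z_j,u_j)\|<F(\bar z)$. By the lower level MFCQ, a subsequence of $u_j$ would converge to a point of $\Lambda$. The Aubin property implied by the basic CQ [1, Lemma 3.2] would put $z_j$ within distance $O(\|\mathcal L(z_j,u_j)\|)$ of a feasible point of (1.1). This contradicts local optimality.

In part 2, the two MFCQs imply the joint one. The $\rho$-partial calmness says that $\bar z$ locally minimizes $F+\kappa\rho$ on $X\times\mathbb R^m$ for some $\kappa$. Here $\rho(z)$ is the distance from $(z,-\nabla_yf(z))$ to the graph of the normal cone mapping of the lower level feasible set. Since $\rho(z)\le\|\mathcal L(z,u)\|$ on $\mathcal C$, we obtain (1.9).

**Definition 2.3.** A multiplier $u^0\in\Lambda$ is *minimal* if $\nabla g^\top(u-u^0)\in A^\top\mathbb R^{k+p}_+$ for all $u\in\Lambda[u^0]$.

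Every multiplier is minimal if no upper level constraint is active, or if $\nabla_xg=0$. In general, the following holds.

**Lemma 2.4.** *For every $u^0\in\Lambda$ there is a minimal multiplier $u^1$ with $\Lambda[u^1]\subseteq\Lambda[u^0]$.*

**Proof.** Choose $\zeta^0$ in the relative interior of the cone $\{\zeta\mid A\zeta\le0\}$. The linear function $u\mapsto\langle u,\nabla g\,\zeta^0\rangle$ is nonpositive on the polyhedron $\Lambda[u^0]$, so it has a maximizer $u^1$ there. The inclusion $\Lambda[u^1]\subseteq\Lambda[u^0]$ follows from the definition of these sets.

Let $u\in\Lambda[u^1]$ and $w:=\nabla g^\top(u^1-u)$. The function $\langle w,\cdot\rangle$ is nonpositive on the cone and nonnegative at $\zeta^0$. It therefore vanishes on the cone, and Farkas' lemma gives $-w\in A^\top\mathbb R^{k+p}_+$. $\square$

Besides the theorems of Brouwer and Rademacher, we need two classical facts.

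First, by Hoffman's bound [18], a polyhedron $\{\zeta\mid M\zeta\le b\}$ is a Lipschitz function of $b$ in the Hausdorff distance, as long as it is nonempty. The projection of a point onto it is therefore jointly continuous in the point and in $b$.

Second, by Sard's theorem [19], the critical values of a $C^s$ mapping from a $d$-dimensional $C^s$ manifold to $\mathbb R^m$ form a null set if $s\ge\max\{1,d-m+1\}$. If the manifold and the mapping are semialgebraic, $s=1$ suffices. Indeed, the manifold can be partitioned into finitely many smooth manifolds on which the mapping is smooth [20, Chapters 2 and 9], and a critical point remains critical for the restriction.

## 3. A multiplier rule with prescribed signs

Throughout this section, (1.8) holds and $u^0\in\Lambda$ is fixed. Put $\lambda^0:=(0,u^0)\in\mathbb R^{k+p}$ and

$$\mathcal K:=\{\zeta\mid A\zeta\le0,\ \langle\lambda^0,A\zeta\rangle\ge0\},\qquad J:=\{i\mid\nabla g_i\zeta=0\ \text{ for all }\zeta\in\mathcal K\}.$$

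Note that $\langle\lambda^0,A\zeta\rangle=0$ on $\mathcal K$. If $u\in\Lambda[u^0]$, then $A^\top(a,u)=A^\top\lambda^0$ for some $a\ge0$. Multiplying by $\zeta\in\mathcal K$ shows that

$$\operatorname{supp}u\subseteq J\quad\text{for all }u\in\Lambda[u^0]. \tag{3.1}$$

A pair $(\zeta,\mu)\in\mathcal K\times\mathbb R^p$ is *admissible* if $\mu_i\ge0$ and $\mu_i\nabla g_i\zeta=0$ for all $i\notin J$.

When the constraint gradients are dependent, we cannot prescribe the multiplier that appears as we move away from $\bar z$. We therefore let the direction depend on that multiplier and determine both by a fixed point argument. Put

$$\Theta_t(z,u):=\big(F(z)-F(\bar z)+t^2,\ \mathcal L(z,u)\big)\in\mathbb R^{1+m}.$$

**Lemma 3.1.** *Let $\Xi\subseteq\mathbb R^{1+m}$ be nonempty, compact and convex. Let $(\zeta,\mu)$ be a continuous mapping from $\mathbb R^p_+\times\Xi$ to the set of admissible pairs. Then there are $t_j\downarrow0$, $(z_j,u_j)\in\mathcal C$ and $\xi_j\in\Xi$ such that:*

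1. *$u_j\to\bar u\in\Lambda[u^0]$ and $\xi_j\to\bar\xi$;*
2. *$\xi_j$ maximizes $\langle\,\cdot\,,\Theta_{t_j}(z_j,u_j)\rangle$ on $\Xi$;*
3. *with $(\bar\zeta,\bar\mu):=(\zeta,\mu)(\bar u,\bar\xi)$,*

$$\frac{z_j-\bar z}{t_j}\to\bar\zeta,\qquad \frac{\mathcal L(z_j,u_j)}{t_j}\to L(\bar u)\bar\zeta+B^\top\bar\mu.$$

**Proof.** *Step 1: the fixed point.* Choose $r>\max\{\|\lambda^0\|,\,2\ell\|A^\top\lambda^0\|\}$ and let $U:=\mathbb R_+^{k+p}\cap r\mathbb B$. For $t>0$, $\delta=(\delta^x,\delta^y)\in\mathbb B\subseteq\mathbb R^{n+m}$, $\lambda=(a,u)\in U$ and $\xi\in\Xi$, define

$$z:=\bar z+t\big(\zeta(u,\xi)+\delta\big),$$

$$R:=\nabla c(z)^\top\lambda-A^\top\lambda^0+\Big(\delta^x,\ t\big[\delta^y-H(u)\zeta(u,\xi)-B^\top\mu(u,\xi)\big]\Big).$$

By Brouwer's theorem, the mapping

$$(\delta,\lambda,\xi)\mapsto\big(\Pi_{\mathbb B}(\delta-R),\ \Pi_U(\lambda+c(z)),\ \Pi_\Xi(\xi+\Theta_t(z,u))\big)$$

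has a fixed point. Take one for each member of a sequence $t_j\downarrow0$, and give all associated quantities the index $j$. Then assertion 2 holds, $\lambda_j$ maximizes $\langle\,\cdot\,,c(z_j)\rangle$ on $U$, and

$$R_j+\nu_j\delta_j=0,\qquad \nu_j\ge0,\qquad \nu_j=0\ \text{ if }\|\delta_j\|<1. \tag{3.2}$$

The numbers $\nu_j=\|R_j\|$ are bounded. Pass to a subsequence along which $\operatorname{supp}\lambda_j$ is constant and $(\delta_j,\lambda_j,\xi_j,\nu_j)\to(\delta,\bar\lambda,\bar\xi,\nu)$. Write $\bar\lambda=(\bar a,\bar u)$ and $\zeta':=\bar\zeta+\delta$. Then $c(z_j)/t_j\to A\zeta'$.

*Step 2: feasibility.* Since $\lambda^0\in U$, the maximality of $\lambda_j$ gives $\langle\bar\lambda-\lambda^0,A\zeta'\rangle\ge0$. Since $\bar\zeta\in\mathcal K$, we have $\langle\bar\lambda-\lambda^0,A\bar\zeta\rangle\le0$. Thus $\langle\bar\lambda-\lambda^0,A\delta\rangle\ge0$. The limit of (3.2) is

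$$A^\top(\bar\lambda-\lambda^0)+(\delta^x,0)+\nu\delta=0.$$

Multiplying by $\delta$ yields $\|\delta^x\|^2+\nu\|\delta\|^2\le0$. Hence $\delta^x=0$, $\nu\delta=0$ and $A^\top\bar\lambda=A^\top\lambda^0$. The last equality means that $\bar u\in\Lambda[u^0]$.

If $c(z_j)_+\ne0$, then $\lambda_j=r\,c(z_j)_+/\|c(z_j)_+\|$. For large $j$, Lemma 2.1 would then give $\|\nabla c(z_j)^\top\lambda_j\|\ge r/(2\ell)$. But $\nabla c(z_j)^\top\lambda_j\to A^\top\lambda^0$, whose norm is less than $r/(2\ell)$. Therefore $c(z_j)\le0$ for large $j$, and maximality gives $\langle\lambda_j,c(z_j)\rangle=0$. So $(z_j,u_j)\in\mathcal C$.

*Step 3: the error $\delta$ vanishes.* Write $\delta=(0,b)$. By Step 2, $A\zeta'\le0$, with equality on the common support of the $\lambda_j$. Consequently $\langle\lambda^0,A\zeta'\rangle=\langle\bar\lambda,A\zeta'\rangle=0$, so $\zeta'\in\mathcal K$. From $Bb=\nabla g\,(\zeta'-\bar\zeta)$ and admissibility we obtain

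$$\langle u^0,Bb\rangle=0,\qquad \langle u_j,Bb\rangle=-\langle u_j,\nabla g\,\bar\zeta\rangle\ge0,\qquad \langle\bar\mu,Bb\rangle=\sum_{i\notin J}\bar\mu_i\nabla g_i\zeta'\le0. \tag{3.3}$$

The $y$-component of (3.2) is

$$\nabla_yg(z_j)^\top u_j-B^\top u^0=t_j\big[H(u_j)\zeta_j+B^\top\mu_j\big]-(t_j+\nu_j)\delta_j^y. \tag{3.4}$$

Insert the expansion $\nabla_yg(z_j)^\top u_j=B^\top u_j+t_jH(u_j)(\zeta_j+\delta_j)+o(t_j)$ and multiply by $b/t_j$:

$$\frac{\langle u_j-u^0,Bb\rangle}{t_j}+\langle b,H(u_j)\delta_j\rangle+\Big(1+\frac{\nu_j}{t_j}\Big)\langle b,\delta^y_j\rangle=\langle\mu_j,Bb\rangle+o(1).$$

Suppose that $b\neq0$. Then $\langle b,\delta_j^y\rangle>0$ for large $j$, and (3.3) gives $\langle b,H(\bar u)(0,b)\rangle+\|b\|^2\le0$ in the limit. This contradicts convexity.

Hence $\delta=0$, and $\nu_j=0$ for large $j$. Assertion 3 now follows from (3.4) and $B^\top u^0=-\nabla_yf(\bar z)$. $\square$

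**Proposition 3.2.** *Let $\bar z$ be a local optimal solution of (1.1), and let $P\subseteq\{1,\dots,p\}$. Then there are $\bar u\in\Lambda[u^0]$, $\xi_0\ge0$, $\gamma\in\mathbb R^m$, $\alpha\ge0$, $\beta'\in\mathbb R^p$ and $\tau\ge0$ such that $(\xi_0,\gamma)\ne0$ and*

$$\xi_0\nabla F+L(\bar u)^\top\gamma+\nabla G^\top\alpha+\nabla g^\top(\beta'-\tau u^0)=0, \tag{3.5}$$

$$B_J\gamma=0,\qquad B_i\gamma\ge0\ \text{ for } i\notin P, \tag{3.6}$$

$$\beta_i'\ge0\ \text{ whenever } i\in P\text{ or }B_i\gamma>0. \tag{3.7}$$

*Moreover:*

1. *Under (1.9), one can take $\xi_0=1$ and $\|\gamma\|\le\kappa$.*
2. *One can take $(\xi_0,\gamma)=(1,\hat\gamma)$ if $\hat\gamma$ satisfies*

$$F(z)+\langle\hat\gamma,\mathcal L(z,u)\rangle\ge F(\bar z)-o(\|\mathcal L(z,u)\|)\quad\text{for $(z,u)\in\mathcal C$ with $z$ near }\bar z. \tag{3.8}$$

**Proof.** For $u\ge0$ and $\xi=(\xi_0,\gamma)$, put $w:=\xi_0\nabla F+L(u)^\top\gamma$ and

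$$D(\gamma):=\{\zeta\in\mathcal K\mid \nabla g_i\zeta\ge-(B_i\gamma)_+\ \text{ for } i\notin P\},\qquad \zeta(u,\xi):=\Pi_{D(\gamma)}(-w),$$

$$\mu_i(u,\xi):=\begin{cases}-B_i\gamma,& i\in J,\\ 0,& i\in P\setminus J,\\ (-B_i\gamma)_+,& i\notin P\cup J.\end{cases}$$

The polyhedron $D(\gamma)$ contains the origin, so these mappings are continuous by Hoffman's bound. Their values are admissible. Indeed, if $i\notin J$ and $\mu_i>0$, then $i\notin P$ and $B_i\gamma<0$, so $\nabla g_i\zeta=0$ on $D(\gamma)$.

Since $0\in D(\gamma)$, the projection satisfies $\langle w,\zeta\rangle\le-\|\zeta\|^2$. Also $\langle B\gamma,\mu\rangle=-\|\mu\|^2$. Thus, for any $\Xi$, the sequences of Lemma 3.1 satisfy

$$\lim_{j\to\infty}\frac{\langle\xi_j,\Theta_{t_j}(z_j,u_j)\rangle}{t_j}=\langle w,\bar\zeta\rangle+\langle B\gamma,\bar\mu\rangle\le-\|\bar\zeta\|^2-\|\bar\mu\|^2, \tag{3.9}$$

where now $(\xi_0,\gamma):=\bar\xi$ and $w$ is evaluated at $(\bar u,\bar\xi)$.

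We choose $\Xi$ so that this limit is nonnegative and $\bar\xi\ne0$. Under (1.9), take $\Xi=\{1\}\times\kappa\mathbb B$. The numerator is then $F(z_j)-F(\bar z)+t_j^2+\kappa\|\mathcal L(z_j,u_j)\|$, which is nonnegative for large $j$. Under (3.8), take $\Xi=\{(1,\hat\gamma)\}$ and use $\mathcal L(z_j,u_j)=O(t_j)$.

In the general case, take $\Xi=\{\xi\in\mathbb B\mid\xi_0\ge0\}$. If the numerator were nonpositive, the maximality of $\xi_j$ would give $\mathcal L(z_j,u_j)=0$ and $F(z_j)\le F(\bar z)-t_j^2$. For large $j$ this contradicts local optimality. So the numerator is positive, which forces $\|\xi_j\|=1$.

In each case, (3.9) gives $\bar\mu=0$ and $\bar\zeta=0$. The first equality is (3.6). The second says that $-w$ is normal to $D(\gamma)$ at the origin, so $-w$ is a nonnegative combination of the gradients of the inequalities active there. The inequality $\nabla g_i\zeta\ge-(B_i\gamma)_+$ is present and active only if $i\notin P$ and $B_i\gamma\le0$. This gives (3.5) and (3.7). $\square$

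The next lemma translates these conditions into those of Definition 1.1.

**Lemma 3.3.** *Let (3.5)–(3.7) hold with $\bar u\in\Lambda[u^0]$, $\xi_0=1$, $\alpha\ge0$, $\tau\ge0$ and $B\gamma\ge0$.*

1. *Conditions (1.4)–(1.6) hold at $\bar u$, with $\beta_i\ge0$ for all $i\in P$ such that $u_i^0=0$. If $g$ is affine, the same $(\alpha,\beta,\gamma)$ satisfies them at $u^0$.*
2. *If $u^0$ is minimal, they also hold at $\bar u$, with the same $\gamma$ and with $\beta_i\ge0$ for all $i\in P$ such that $\bar u_i=0$.*

**Proof.** For the first assertion, take $\beta:=\beta'-\tau u^0$. By (3.1), $B_i\gamma$ vanishes on the supports of $\bar u$ and $u^0$. If $B_i\gamma>0$, it follows that $\beta_i=\beta_i'\ge0$. This gives (1.4)–(1.6), and (3.7) gives the signs on $P$. For affine $g$ we have $L(\bar u)=L(u^0)$.

For the second assertion, write $\nabla g^\top(\bar u-u^0)=A^\top(a',b')$ with $(a',b')\ge0$. Replace $\alpha$ by $\alpha+\tau a'$ and take $\beta:=\beta'+\tau b'-\tau\bar u$. Equation (1.4) is preserved, and $\beta_i\ge\beta_i'$ whenever $\bar u_i=0$. $\square$

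## 4. The classical KKT reformulation

### 4.1. S-type optimality conditions

Different choices of $P$ in Proposition 3.2 may lead to different multipliers $\bar u$, and hence to different matrices $L(\bar u)$. We compare the resulting conditions on a subspace on which this difference has no effect. Let

$$V:=\{v\in\mathbb R^m\mid B_iv=0\ \text{ for all } i\in\operatorname{supp}u,\ u\in\Lambda\},$$

and for $\Lambda'\subseteq\Lambda$ let

$$T(\Lambda'):=\{\zeta\in\ker A\mid \langle v,H(u-u')\zeta\rangle=0\ \text{ for all } v\in V,\ u,u'\in\Lambda'\}. \tag{4.1}$$

**Definition 4.1.** An index $i$ is *rigid* for $u^0\in\Lambda$ if, for every $u\in\Lambda[u^0]$,

$$B_J\gamma=0,\quad L(u)^\top\gamma\perp T(\Lambda[u^0])\quad\Longrightarrow\quad B_i\gamma=0.$$

**Theorem 4.2.** *Let $\bar z$ be a local optimal solution of (1.1) satisfying (1.8), and let $u^0\in\Lambda$. Suppose that the problem is partially calm at $\bar z$, or that for every $u\in\Lambda[u^0]$*

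$$\left.\begin{array}{l}L(u)^\top\gamma+\nabla G^\top\alpha+\nabla g^\top\beta=0,\quad\alpha\ge0\\ B\gamma\ge0,\quad B_J\gamma=0,\quad \beta_iB_i\gamma\ge0\ \text{ for all } i\end{array}\right\}\Longrightarrow\gamma=0. \tag{4.2}$$

*Then $\bar z$ is M-stationary at some $\bar u\in\Lambda[u^0]$, with $B\gamma\ge0$ and with $\beta_i\ge0$ for every rigid index $i$ such that $u_i^0=0$.*

*If $u^0$ is minimal, one can instead have $\beta_i\ge0$ for every rigid index $i$ such that $\bar u_i=0$. In particular, if $u^0$ is minimal and all indices are rigid, then $\bar z$ is S-stationary at $\bar u$.*

**Proof.** Apply Proposition 3.2 with $P=\emptyset$. We may assume that $\xi_0=1$. This is clear under partial calmness. Under (4.2), the equality $\xi_0=0$ would force $\gamma=0$, because $\beta:=\beta'-\tau u^0$ satisfies $\beta_iB_i\gamma\ge0$ by (3.1), (3.6) and (3.7). So $\xi_0>0$, and we can rescale.

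Denote the resulting pair $(\bar u,\gamma)$ by $(u',\gamma')$. Then $B\gamma'\ge0$, and $\langle u,B\gamma'\rangle=\langle u^0,B\gamma'\rangle=0$ for all $u\in\Lambda$. Hence $\gamma'\in V$.

Apply the proposition again, with $P$ the set of rigid indices, to obtain $(\bar u,\xi_0,\gamma)$. Multiplying the two instances of (3.5) by $\zeta\in T(\Lambda[u^0])$ gives

$$\xi_0\langle\nabla F,\zeta\rangle+\langle\gamma,L(\bar u)\zeta\rangle=0,\qquad \langle\nabla F,\zeta\rangle+\langle\gamma',L(u')\zeta\rangle=0.$$

Since $\gamma'\in V$, definition (4.1) allows us to replace $u'$ by $\bar u$ in the second equation. Therefore

$$L(\bar u)^\top(\gamma-\xi_0\gamma')\perp T(\Lambda[u^0]),\qquad B_J(\gamma-\xi_0\gamma')=0.$$

For rigid $i$ it follows that $B_i\gamma=\xi_0B_i\gamma'\ge0$. Together with (3.6), this gives $B\gamma\ge0$. As before, we may now assume that $\xi_0=1$, and Lemma 3.3 completes the proof. $\square$

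### 4.2. Consequences

By Remark 2.2, Theorem 4.2 contains both parts of Theorem 1.2.

If $\Lambda[u^0]=\{u^0\}$, then $u^0$ is minimal and $T(\Lambda[u^0])=\ker A$. In that case the Partial MPEC LICQ makes all indices rigid. Since the indices in $J$ are always rigid, we also obtain a result without any rank condition.

**Corollary 4.3.** *Let $\bar z$ be a local optimal solution of (1.1). Suppose that:*

1. *(1.8) and (1.9) hold;*
2. *some $u^0\in\Lambda$ is positive at all active indices;*
3. *no upper level constraint is active, or $\nabla_xg(\bar z)=0$.*

*Then $\bar z$ is S-stationary at some $\bar u\in\Lambda$.*

**Proof.** The multiplier $u^0$ is minimal by assumption 3, and $J$ contains all active indices by (3.1). $\square$

The subspace (4.1) cannot be replaced by $\ker A$ in Definition 4.1.

**Example 4.4.** Let $X=\mathbb R$, $m=3$, $F=4y_1-y_2-2x$, and

$$f=\tfrac12(y_1-x)^2+\tfrac12y_2^2-y_3,\qquad g=\big(y_3+\tfrac12y_1^2,\ \ y_3+\tfrac12y_2^2,\ \ 2x-y_2\big).$$

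Slater's condition holds. The lower level solution is $(x,2x,-2x^2)$ for $x\ge0$ and $(x/2,0,-x^2/8)$ for $x\le0$. Thus $F$ vanishes on the feasible set, and $\bar z=0$ is optimal. For every $u^0$ we have $J=\{1,2\}$ and

$$\Lambda[u^0]=\Lambda=\{u\ge0\mid u_1+u_2=1,\ u_3=0\}.$$

For $\zeta=(d,v)$,

$$\langle\gamma,L(u)\zeta\rangle=\gamma_1\big((1+u_1)v_1-d\big)+\gamma_2(1+u_2)v_2,\qquad \ker A=\{v_2=2d,\ v_3=0\}.$$

Hence $B_J\gamma=0$ and $L(u)^\top\gamma\perp\ker A$ imply $\gamma=0$. So (4.2) holds, and every index would be rigid if $\ker A$ were used.

However, the $y_2$-component of (1.4) is $(1+\bar u_2)\gamma_2-\beta_3=1$, whereas (1.7) requires $\gamma_2\le0\le\beta_3$. S-stationarity therefore fails at every multiplier. Here $T(\Lambda)=\{0\}$, and the index $3$ is not rigid.

## 5. The tilted problem

### 5.1. S-type optimality conditions for almost every tilt

In this subsection, $\mathcal L$ is formed with the untilted function $f$. The KKT equation of $(\mathrm P_e)$ is thus $\mathcal L(z,u)=e$. The set $\mathcal C$ and the derivatives of $\mathcal L$ do not depend on $e$.

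**Proposition 5.1.** *Suppose that $f$, $g$ and $G$ are of class $C^{n+2}$, or that they are semialgebraic. Then there is a null set $E$, depending only on these functions, with the following property. For all $e\notin E$, all $\bar z\in\Omega$ and all multipliers $u\in\Lambda$ of $(\mathrm P_e)$ at $\bar z$,*

$$B_{\operatorname{supp}u}\,\gamma=0,\quad L(u)^\top\gamma\perp T(\Lambda)\quad\Longrightarrow\quad\gamma=0. \tag{5.1}$$

**Proof.** *Step 1: the set $E$.* Let $\mathcal F$ be the finite family of functions of $z$ consisting of all components of $c$ and all minors of $\nabla_yg(z)$. For $\mathcal F'\subseteq\mathcal F$, let $M(\mathcal F')$ be the set of points at which the members of $\mathcal F'$ vanish and have linearly independent gradients. This set is empty or a manifold of dimension $n+m-|\mathcal F'|$.

For each index set $I$ with $|I|\le|\mathcal F'|$, consider the mapping

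$$M(\mathcal F')\times\{u\in\mathbb R^p\mid \operatorname{supp}u\subseteq I\}\to\mathbb R^m,\qquad (z,u)\mapsto\mathcal L(z,u). \tag{5.2}$$

Its domain has dimension at most $n+m$. The domain and the mapping are of class $C^{n+1}$, or semialgebraic and of class $C^1$. By Sard's theorem, the union $E$ of the sets of critical values of these finitely many mappings is null.

*Step 2: the role of the minors.* Fix $e\notin E$ and $\bar z\in\Omega$. Let $T_0$ be the orthogonal complement of the gradients at $\bar z$ of all members of $\mathcal F$ that vanish at $\bar z$. Clearly $T_0\subseteq\ker A$. We claim that, for every set $I$ of active indices,

$$\operatorname{supp}\eta\subseteq I,\quad B^\top\eta=0,\quad B_Iv=0,\quad\zeta\in T_0\quad\Longrightarrow\quad\langle v,H(\eta)\zeta\rangle=0. \tag{5.3}$$

We may assume that $\eta\ne0$ and $v\ne0$, so that $q:=\operatorname{rank}B_I<\min\{|I|,m\}$. Choose matrices $Y$ and $Z$ with $q$ columns such that $Y^\top B_IZ$ is the identity, and put

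$$\psi(z):=\det\big([\,Y\ \ \eta_I\,]^\top\,\nabla_yg_I(z)\,[\,Z\ \ v\,]\big).$$

By the Cauchy–Binet formula, $\psi$ is a linear combination of minors of order $q+1$ of $\nabla_yg_I(z)$. All of these vanish at $\bar z$, so the derivative of $\psi$ at $\bar z$ in the direction $\zeta$ is zero.

At $\bar z$, the matrix under the determinant is $\operatorname{diag}(1,\dots,1,0)$. The derivative of $\psi$ therefore equals the derivative of the last diagonal entry, which is $\langle v,H(\eta)\zeta\rangle$. This proves (5.3). Taking for $I$ the union of the supports of all multipliers gives $T_0\subseteq T(\Lambda)$.

*Step 3: reduction to independent gradients.* Let $u$ and $\gamma$ satisfy the premise of (5.1). By Carathéodory's theorem, there is $u'\in\Lambda$ whose support $I'$ lies in $\operatorname{supp}u$ and for which $B_{I'}$ has independent rows. We know that $L(u)^\top\gamma\perp T_0$. Applying (5.3) with $I=\operatorname{supp}u$, $\eta=u-u'$ and $v=\gamma$ gives $L(u')^\top\gamma\perp T_0$.

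Extend $\{g_i\mid i\in I'\}$ to a family $\mathcal F'\subseteq\mathcal F$ of functions that vanish at $\bar z$ and whose gradients there form a basis of $T_0^\perp$. Then $\bar z\in M(\mathcal F')$, the tangent space at $\bar z$ is $T_0$, and $|I'|\le|\mathcal F'|$.

The mapping (5.2) for $(\mathcal F',I')$ sends $(\bar z,u')$ to $e$, which is not a critical value. Hence

$$L(u')T_0+\operatorname{range}B_{I'}^\top=\mathbb R^m.$$

The vector $\gamma$ is orthogonal to both summands, so $\gamma=0$. $\square$

**Proof of Theorem 1.3.** *Cases (a) and (b).* Take $E$ from Proposition 5.1. For every $u^0\in\Lambda$ we have $T(\Lambda)\subseteq T(\Lambda[u^0])\subseteq\ker A$. By (3.1) and (5.1), condition (4.2) therefore holds and all indices are rigid.

Apply Theorem 4.2 to the minimal multiplier given by Lemma 2.4. This yields S-stationarity at some $\bar u\in\Lambda[u^0]$. Under the basic CQ at $u^0$, this set is $\{u^0\}$. If $g$ is affine, apply the theorem to $u^0$ itself and use the first part of Lemma 3.3.

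For uniqueness, take the pair $(u',\gamma')$ from the proof of Theorem 4.2, for which $\gamma'\in V$. Let $(\alpha,\beta,\gamma)$ satisfy (1.4)–(1.5) at any $u\in\Lambda$. Subtracting the two stationarity equations on $T(\Lambda)$ and using (4.1) gives $L(u)^\top(\gamma-\gamma')\perp T(\Lambda)$. Also $B_{\operatorname{supp}u}(\gamma-\gamma')=0$. By (5.1), $\gamma=\gamma'$.

*Case (c).* Let $W$ be a closed ball with rational center and radius that meets $\Omega$, and let $\kappa$ be a positive integer. The function

$$\vartheta_{W,\kappa}(e):=\inf\{F(z)+\kappa\|\mathcal L(z,u)-e\|\mid (z,u)\in\mathcal C,\ z\in W\}$$

is finite and Lipschitz continuous. By Rademacher's theorem, these countably many functions are all differentiable outside a null set $E$.

Let $e\notin E$, and let $\bar z$ be as in the theorem. By partial calmness and $\Lambda\ne\emptyset$, we can choose $W$ and $\kappa$ so that $\bar z\in\operatorname{int}W$ and $\vartheta:=\vartheta_{W,\kappa}$ satisfies $\vartheta(e)=F(\bar z)$. For $(z,u)\in\mathcal C$ with $z\in W$,

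$$F(z)\ge\vartheta(\mathcal L(z,u))=F(\bar z)+\langle\nabla\vartheta(e),\mathcal L(z,u)-e\rangle+o(\|\mathcal L(z,u)-e\|).$$

This is (3.8) for $(\mathrm P_e)$ with $\hat\gamma=-\nabla\vartheta(e)$, a vector that does not depend on $u^0$.

Proposition 3.2 with $P=\emptyset$ gives $B\hat\gamma\ge0$. Now apply it with $P=\{1,\dots,p\}$ and the same $\hat\gamma$. Lemmas 2.4 and 3.3 yield the assertions as in the first two cases. $\square$

**Remark 5.2.** In cases (a) and (b), $\gamma$ can be computed without knowing $\bar u$. For any one $u\in\Lambda$, it is the unique solution in $V$ of the linear system $\nabla F+L(u)^\top\gamma\perp T(\Lambda)$. Once $\gamma$ is known, equation (1.4) is linear in $(\bar u,\alpha,\beta)$.

### 5.2. Sharpness of the assumptions

Example 4.4 shows that $E$ may be nonempty even for polynomial data.

The two assumptions common to all cases of Theorem 1.3 cannot be omitted. For $F=y$, $f=-y$ and $g=y^2-x$, the origin solves $(\mathrm P_e)$ for all $e>-1$, and $\Lambda=\emptyset$ there. For $F=x$, $G=x^2$ and $f=y^2$, both (1.8) and (1.4) fail for every tilt.

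The next example shows that $\bar u$ cannot be prescribed, and that tilting does not restore the CQs of Theorem 1.2.

**Example 5.3.** Let $X=\mathbb R^3$, $y=(y',y_4)\in\mathbb R^3\times\mathbb R$ and $d_i:=y_3-y_i$ for $i=1,2$. Put

$$f=\tfrac12\|y'-x\|^2-y_4,\qquad g=\big(y_4+\tfrac12d_1^2,\ \ y_4+\tfrac12d_2^2,\ \ -y_1,\ \ -y_2,\ \ -y_3\big).$$

Slater's condition holds. Take any tilt $e=(e',e_4)$ with $\sigma:=1+e_4\in(0,2)$. At $\bar z=(-e',0)$,

$$\Lambda=\{(u_1,u_2,0,0,0)\ge0\mid u_1+u_2=\sigma\}.$$

Let $w=(1,1,2)$. For $a_1,a_2\ge0$ with $a_1+a_2\le\sigma$, put

$$F=\langle w,y'-x\rangle-a_1y_1-a_2y_2+6y_3.$$

At any feasible point, the lower level KKT conditions give $u_1+u_2=\sigma$ and

$$F(z)-F(\bar z)=\langle w,(u_3,u_4,u_5)\rangle-u_1d_1-u_2d_2-a_1y_1-a_2y_2+6y_3.$$

Let $N:=\max\{y_1,y_2\}$. If $i\in\{1,2\}$ and $u_i>0$, then $|d_i|=\max\{|d_1|,|d_2|\}\ge N-y_3$. If $d_i\le0$, this gives $d_i\le y_3-N$. If $d_i>0$, then $N-y_3\le d_i\le y_3$, so $N\le2y_3$. In both cases $d_i\le3y_3-N$. Hence $F(z)-F(\bar z)\ge(6-3\sigma)y_3\ge0$, and $\bar z$ is globally optimal.

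Equation (1.4) forces $(\gamma_1,\gamma_2,\gamma_3)=-w$ and

$$\beta_3=\bar u_1-a_1,\qquad \beta_4=\bar u_2-a_2,\qquad \beta_5=6-\sigma,$$

and one may take $\gamma_4=\beta_1=\beta_2=0$. The indices $3,4,5$ are biactive, with $B_i\gamma>0$. Thus M-stationarity and S-stationarity at $\bar u$ are both equivalent to

$$\bar u_1\ge a_1\quad\text{and}\quad\bar u_2\ge a_2.$$

For the fixed objective with $a_1=a_2=1/3$, they fail at both vertices of $\Lambda$ on the open set of tilts with $-1/3<e_4<1$.

When $a_1+a_2=\sigma$, exactly one multiplier works, and it ranges over all of $\Lambda$ as $a_1$ varies. Consequently, for $|e_4|<1$, no CQ for (1.3) that guarantees M-stationarity for all objectives holds at any multiplier. This includes the basic CQ and the CQ of [3].

The complementarity system is not calm at any multiplier either. By symmetry, suppose that $\bar u_1>0$. The point $y=(0,t,0,0)$, paired with $\bar u$, has residual $O(t^2)$. Its distance from the solutions of the system is at least a positive multiple of $t$, because nearby solutions satisfy $|d_1|\ge|d_2|$.

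Finally, the order of smoothness in case (a) has to grow with $n$. The construction is an adaptation of Kaufman's singular mapping [21].

**Example 5.4.** Let $n=2l$ and $2\le s<l$, and choose $r<1/2$ with $2^{-l}<r^s$. The cube $Q=[-1,1]^n$ contains in its interior the $4^l$ disjoint cubes $Q_j=q_j+rQ$, where $q_j\in\{\pm\frac12\}^n$. The square $W=[-1,1]^2$ is the union of $4^l$ squares $b_j+2^{-l}W$.

Take smooth functions $\chi_j:\mathbb R^n\to[0,1]$ with disjoint supports in $Q$, such that $\chi_j=1$ near $Q_j$. On the space of $C^s$ mappings $\mathbb R^n\to\mathbb R^2$ that vanish outside $Q$, the right-hand side of

$$h(x)=\sum_j\chi_j(x)\,b_j+2^{-l}\sum_jh\big((x-q_j)/r\big)$$

is a contraction with constant $2^{-l}r^{-s}$. Let $h$ be its fixed point, and let $C$ be the Cantor set satisfying $C=\bigcup_j(q_j+rC)$.

Near $Q_j$ we have $h(x)=b_j+2^{-l}h((x-q_j)/r)$. It follows that $h(C)=W$. It also follows that $\nabla h=0$ on $C$, since $2^{-l}/r<1$. Outside the cubes $Q_j$, the values of $h$ lie on the segments $[0,b_j]$. By iteration, $h(\mathbb R^n\setminus C)$ lies in a countable union of segments. Therefore $\emptyset\ne h^{-1}(e)\subseteq C$ for almost every $e\in W$.

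Now take $f=\langle h(x),y\rangle$ and $F=x_1$, with no constraints. The feasible set of $(\mathrm P_e)$ is $h^{-1}(e)\times\mathbb R^2$. For almost every $e\in W$, the problem has a global solution, and (1.4) fails there because $\nabla h(\bar x)=0$.

Thus, for even $n$, the class $C^{n+2}$ in Theorem 1.3(a) cannot be replaced by $C^s$ with $2\le s<n/2$. We have not determined the exact threshold between these bounds.
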